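# Adding One Point: A Short Proof of the Stacking Bound for Quality-Diversity Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Chavhan, Gouk, Li and Hospedales bound the error of a stacked ensemble of linear readouts using the Rademacher complexity of a bilinear class. We derive their inequality by a shorter route. The main step compares the worst-generalising predictor before and after one example is added, and averages over a Poisson sample size. This replaces symmetrisation, contraction and the Rademacher calculation. The only concentration result used is McDiarmid's inequality, and the resulting bound is smaller and has no explicit dependence on the ensemble size.

We assume bounded features, Lipschitz losses, strongly convex objectives with fixed hyperparameters, and normalised mean parameters. We also assume that the preliminary readouts used to fit the fusion weights are fixed independently of the sample. These conditions are our formulation, since the original ones appear in a supplement that was not available to us. Counterexamples show that neither of the last two can simply be deleted. For norm-constrained models whose preliminary readouts are learned on the training split, we prove modified bounds.

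## 1. Introduction

An ensemble of pre-trained features can be transferred to a new task by stacking [15]: one fits a linear readout to each feature, and then fits fusion weights on held-out data. Chavhan et al. [3] support this design with a generalisation bound, their Theorem 1. For $m$ examples, its complexity terms decay as $m^{-1}$ and $m^{-3/2}$.

Their proof, as outlined in [3, Sec. 3.4], first bounds the Rademacher complexity of the stacked models whose parameters are close to their means. It then estimates how close the learned parameters are. Turning such a calculation into an error bound takes a ghost sample, random signs and a contraction inequality.

We show that these tools are unnecessary. Consider the predictor with the largest generalisation gap. If one further example is charged to the empirical loss, the maximiser can only move to a predictor whose margin on that example is at least as large. When the sample size is Poisson, this observation bounds the expected gap directly. The stacking architecture then costs one triangle inequality.

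In summary, we prove the inequality of [3], with some room to spare, from two short lemmas that are both proved here. We work under conditions (C1)–(C4) below. We could not consult the supplement of [3], so we cannot certify that these match its wording. In particular, (C4) treats the preliminary readouts as fixed. We do not prove the unchanged inequality for readouts fitted on the training split, because under (C1)–(C3) alone it is false. Section 5 gives bounds that do hold in that case.

## 2. Related Work

**Margin bounds:** The standard analysis of a ball of linear predictors uses symmetrisation, the contraction lemma [7] and a Rademacher estimate [1, 6]. For radius $r$ and feature norm $X$, it gives the complexity term $2rX/\sqrt m$. Our Lemma 1 gives $rX/\sqrt m$, at an additive cost of $1/(2\sqrt m)$, by exploiting the monotonicity of the ramp loss.

**Stability:** Apart from [3], the closest work is that of Liu et al. [8], from whom we take the idea of confining a stable algorithm to a ball around its mean. They combine Pinelis's martingale inequality [12] with the standard analysis above. Rivasplata et al. [13] obtain the confinement from McDiarmid's inequality, and our Lemma 2 is their result with rounded constants. Stability of strongly convex minimisation is classical [2]. Recent bounds for general uniformly stable algorithms [11] multiply the stability coefficient by $\ln(1/\delta)$, whereas the $m^{-1}$ terms here require its square root.

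**Poisson arguments:** Randomising the sample size goes back to Kac [5]. The Poisson identity we use underlies Chen's method [4] and Mecke's formula [10]. Comparing the maximisers of two objectives is the basic device of monotone comparative statics [14]. We have not seen these ideas combined to prove a margin bound, and that combination is our main contribution.

## 3. Methodology

### 3.1. Background

Vector norms are Euclidean, $\|\cdot\|_2$ on matrices is the operator norm, and all maps are assumed measurable. A function $F$ is $\gamma$-strongly convex if $F-\frac\gamma2\|\cdot\|^2$ is convex. We use the following result without proof.

**McDiarmid's inequality [9].** *Let $\Phi$ be a real function of finitely many independent variables that changes by at most $c_j$ when the $j$th variable is replaced. For $p\in(0,1)$, with probability at least $1-p$,*

$$\Phi\le \mathbb E\Phi+\sqrt{\tfrac12\ln(1/p)\textstyle\sum_j c_j^2}.$$

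### 3.2. Downstream Task Learning

**Decoder:** The sample $\mathcal D_{ds}$ consists of $m$ i.i.d. pairs $(x_j,y_j)$ with $y_j\in\{\pm1\}$. The first $\eta m$ form $\mathcal D_{tr}$, and the remaining $n=(1-\eta)m$ form $\mathcal D_{val}$, where $0<\eta<1$. Given frozen features $f_1,\dots,f_N$ with values in $\mathbb R^d$, the stacked model is

$$h(x)=\sum_{i=1}^N w_i\langle u^{(i)},f_i(x)\rangle .$$

We concatenate blocks and write

$$f=(f_i)_i,\qquad u=(u^{(i)})_i,\qquad w\circ u=(w_iu^{(i)})_i,\qquad z=yf(x).$$

Then $yh(x)=\langle w\circ u,z\rangle$. For the ramp loss $\ell(t)=\min\{1,\max\{0,1-t\}\}$, put

$$R(v)=\mathbb E\,\ell(\langle v,z\rangle),\qquad \hat R(v)=\frac1m\sum_{j=1}^m\ell(\langle v,z_j\rangle).$$

The error $\operatorname{err}(h)=\Pr[\operatorname{sgn}h(x)\ne y]$ is at most $R(w\circ u)$.

**Training:** The fusion weights are fitted to the outputs of preliminary readouts $\tilde u^{(i)}$. Let $\tilde V$ be the $N\times Nd$ block-diagonal matrix with blocks $\tilde u^{(i)\top}$, so that $\|\tilde V\|_2=\max_i\|\tilde u^{(i)}\|$. The final parameters $u^{(i)}$ and $w$ minimise, over closed convex feasible sets, the respective objectives

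$$\frac1m\sum_{\mathcal D_{ds}}\ell_1\big(\langle u^{(i)},f_i(x)\rangle,y\big)+\Omega_{1,i}(u^{(i)}),\tag{1}$$

$$\frac1n\sum_{\mathcal D_{val}}\ell_2\big(\langle w,\tilde Vf(x)\rangle,y\big)+\Omega_2(w).\tag{2}$$

**Conditions:**

- **(C1)** $\|f(x)\|\le X$ for all $x$.
- **(C2)** The losses, regularisers and feasible sets are fixed in advance. The losses are 1-Lipschitz in the prediction, on an interval containing all feasible predictions. For every sample, (1) is $\gamma_1$-strongly convex and (2) is $\gamma_2$-strongly convex.
- **(C3)** $|\mathbb Ew_i|\le1$ and $\|\mathbb Eu^{(i)}\|\le1$ for all $i$.
- **(C4)** $\tilde V$ is fixed independently of $\mathcal D_{ds}$.

A $\Lambda$-Lipschitz loss, such as squared loss on a bounded range, is covered by replacing the corresponding $\gamma$ with $\gamma/\Lambda$. Condition (C3) holds whenever the feasible sets lie in unit balls.

### 3.3. Theoretical Analysis

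Fix $\delta\in(0,1/2)$, since larger values make the claim vacuous. For $M\ge0$, define

$$A=\frac{2XM\sqrt{2\ln(4/\delta)}}{\gamma_2\sqrt{n}},\qquad B=\frac{2X\sqrt{2\ln(4/\delta)}}{\gamma_1\sqrt m},$$

$$\varepsilon(M)=\frac{X(AB+B+A)}{\sqrt m}+2\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

**Theorem 1.** *Under (C1)–(C4), with probability at least $1-2\delta$,*

$$\operatorname{err}(h)\le\hat R(w\circ u)+\varepsilon(\|\tilde V\|_2).\tag{3}$$

*In particular, the inequality of [3, Theorem 1] holds:*

$$\begin{aligned}\operatorname{err}(h)\le{}&\hat R(w\circ u)+\frac{12X^3\|\tilde V\|_2\sqrt{\ln(4/\delta)\ln(4N/\delta)}}{\gamma_1\gamma_2\sqrt{1-\eta}\,m^{3/2}}+\frac{2X^2\sqrt{2\ln(4N/\delta)}}{\gamma_1m}\\&+\frac{2X^2\|\tilde V\|_2\sqrt{2\ln(4/\delta)}}{\gamma_2\sqrt{1-\eta}\,m}+3\sqrt{\frac{\ln(1/\delta)}{2m}}.\end{aligned}\tag{4}$$

**Discussion:** Expanding (3) gives exactly (4) with $N$ replaced by $1$, the coefficient $12$ by $8$, and the last coefficient $3$ by $2$. It therefore suffices to prove (3). The next section contains the entire proof.

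## 4. Proof Details

**Lemma 1 (adding one point).** *Suppose $\|z\|\le X$, and fix a centre $v^\circ$ and a radius $r$. With probability at least $1-\delta$,*

$$\sup_{\|v-v^\circ\|\le r}\big(R(v)-\hat R(v)\big)\le\frac{rX}{\sqrt m}+2\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Proof.* Extend the sample to an i.i.d. sequence $z_1,z_2,\dots$ with mean $\mu$. Let $T$ be a finite ordered subset of the ball. For $k\ge0$, let $v_k$ be the first maximiser in $T$ of

$$G_k(v)=mR(v)-\sum_{j\le k}\ell(\langle v,z_j\rangle).$$

For $k\ge1$,

$$\langle v_k,z_k\rangle\ge\langle v_{k-1},z_k\rangle.\tag{5}$$

Indeed, $\ell$ is non-increasing. In passing from $G_{k-1}$ to $G_k$, a candidate with a smaller margin on $z_k$ than $v_{k-1}$ loses at least as much as $v_{k-1}$ does. It cannot overtake $v_{k-1}$, and if the two are tied afterwards, they were tied before and $v_{k-1}$ comes first.

The function $\psi(t)=t+\ell(t)$ is non-decreasing. Also, $v_k$ is symmetric in $z_1,\dots,z_k$, and $v_{k-1}$ is independent of $z_k$. Hence (5) gives

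$$\mathbb E\sum_{j\le k}\psi(\langle v_k,z_j\rangle)=k\,\mathbb E\,\psi(\langle v_k,z_k\rangle)\ge k\,\mathbb E\big[\langle v_{k-1},\mu\rangle+R(v_{k-1})\big].$$

Average over an independent Poisson variable $K$ with mean $m$. Since $k\Pr[K=k]=m\Pr[K=k-1]$, the right side becomes $m\,\mathbb E[\langle v_K,\mu\rangle+R(v_K)]$. Rearranging gives

$$\mathbb E\,G_K(v_K)\le\mathbb E\langle v_K,\xi\rangle,\qquad \xi=\sum_{j\le K}z_j-m\mu .$$

Here $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=m\,\mathbb E\|z\|^2\le mX^2$. By Cauchy–Schwarz,

$$\mathbb E\langle v_K,\xi\rangle=\mathbb E\langle v_K-v^\circ,\xi\rangle\le rX\sqrt m.$$

Since $0\le\ell\le1$, we have $G_m\le G_K+(K-m)_+$. Moreover, $\mathbb E(K-m)_+=\frac12\mathbb E|K-m|\le\frac12\sqrt m$. Therefore

$$\mathbb E\max_T\,(R-\hat R)\le\frac{rX+1/2}{\sqrt m}.$$

Let $T$ increase to a dense subset of the ball. By continuity and monotone convergence, the supremum over the ball obeys the same bound. Apply McDiarmid's inequality with $c_j=1/m$, and use $1/2\le\sqrt{\ln(1/\delta)/2}$. ∎

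**Lemma 2 ([13]).** *Let $\theta$ be a vector-valued function of finitely many independent variables that moves by at most $c_j$ when the $j$th is replaced. Put $\sigma^2=\sum_jc_j^2$. With probability at least $1-\delta/2$,*

$$\|\theta-\mathbb E\theta\|\le\sigma\sqrt{2\ln(4/\delta)}.$$

*Proof.* Reveal the variables one at a time. The increments of the conditional mean of $\theta$ are orthogonal in $L^2$ and have norms at most $c_j$, so $\mathbb E\|\theta-\mathbb E\theta\|\le\sigma$. McDiarmid's inequality for the scalar $\|\theta-\mathbb E\theta\|$ gives the bound $\sigma+\sigma\sqrt{\ln(2/\delta)/2}$. Each summand is at most $\sigma\sqrt{\ln(4/\delta)/2}$, because $\ln8>2$. ∎

**Proof of Theorem 1.** Let $\theta,\theta'$ minimise $\gamma$-strongly convex functions $F,F'$ on the same convex set, with $F-F'$ being $\Lambda$-Lipschitz. Adding the two quadratic growth inequalities gives

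$$\gamma\|\theta-\theta'\|^2\le(F-F')(\theta')-(F-F')(\theta)\le\Lambda\|\theta-\theta'\|,\quad\text{so}\quad\|\theta-\theta'\|\le\Lambda/\gamma.\tag{6}$$

Replace one example $(x,y)$ by $(x',y')$. By (6), $u^{(i)}$ moves by at most $(\|f_i(x)\|+\|f_i(x')\|)/(\gamma_1m)$, so the whole vector $u$ moves by at most $2X/(\gamma_1m)$. If the example lies in $\mathcal D_{val}$, then $w$ moves by at most $2X\|\tilde V\|_2/(\gamma_2n)$. Otherwise $w$ does not move, by (C4).

Write $\bar w=\mathbb Ew$ and $\bar u=\mathbb Eu$, and take $M=\|\tilde V\|_2$. By Lemma 2, with probability at least $1-\delta$, both $\|w-\bar w\|\le A$ and $\|u-\bar u\|\le B$. On this event, (C3) bounds the norms of the three terms in

$$w\circ u-\bar w\circ\bar u=(w-\bar w)\circ(u-\bar u)+\bar w\circ(u-\bar u)+(w-\bar w)\circ\bar u\tag{7}$$

by $AB$, $B$ and $A$ respectively. Lemma 1 with $v^\circ=\bar w\circ\bar u$ and $r=AB+B+A$, together with a union bound, gives (3). ∎

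## 5. Further Results

**Does the argument depend on our formulation of training?** Only the estimate of the radii does. The class $\mathcal H$ of [3] is defined by $\|w-\bar w\|\le A$ and $\max_i\|u^{(i)}-\bar u^{(i)}\|\le B$. Suppose $A$ and $B$ are any deterministic radii, $\|\bar w\|\le1$ and $\max_i\|\bar u^{(i)}\|\le1$. Then (7) places all of $\mathcal H$ in a ball of radius $AB+B+A$. So under (C1), Lemma 1 replaces the Rademacher step however the radii are obtained.

**Can (C3) or (C4) be deleted?** No. The following is proved in the supplementary material.

**Proposition 1.** *For each $\delta\in(0,1/2)$, inequality (4) can fail with probability arbitrarily close to one in each of these settings:*

*(a) (C1), (C2) and (C4) hold.*

*(b) (C1)–(C3) hold, both stages use ridge-regularised hinge losses, and each $\tilde u^{(i)}$ minimises (1) with the average taken over $\mathcal D_{tr}$.*

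**What holds when the preliminary readouts are learned on $\mathcal D_{tr}$?** This is how they are obtained in [3, Sec. 3.3]. The same proof gives two bounds, both with the same powers of $m$ as (4).

**Corollary 1.** *Assume (C1) and (C2), with all feasible sets inside the unit balls about the origin. Let each $\tilde u^{(i)}$ minimise (1) averaged over $\mathcal D_{tr}$, this objective also being $\gamma_1$-strongly convex. Each of the following holds with probability at least $1-2\delta$.*

*(a) With $\hat R_{val}$ denoting the mean ramp loss on $\mathcal D_{val}$,*

$$\operatorname{err}(h)\le\hat R_{val}(w\circ u)+\varepsilon(\|\tilde V\|_2)/\sqrt{1-\eta}.$$

*(b) If each $\ell_2(\cdot,y)$ has an $s$-Lipschitz derivative on the interval in (C2), as a rescaled squared loss does, then*

$$\operatorname{err}(h)\le\hat R(w\circ u)+\varepsilon(M),\qquad M^2=1+\frac{(1-\eta)X^2(1+sX)^2}{\eta\gamma_1^2}.$$

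*Proof.* (a) Condition on $\mathcal D_{tr}$, which fixes $\tilde V$. The radii $A$ and $B$ remain valid around the conditional means, and these means satisfy (C3). Apply Lemma 1 to the $n$ validation examples.

(b) Replacing an example of $\mathcal D_{tr}$ moves $\tilde V$ by at most $\Delta=2X/(\gamma_1\eta m)$ in operator norm, by (6). Since $\|w\|\le1$ and $\|\tilde V\|_2\le1$, the gradient of the loss term in (2) changes by at most $X(1+sX)\Delta$. By (6) again, $w$ moves by at most $X(1+sX)\Delta/\gamma_2$. Replacing a validation example moves $w$ by at most $2X/(\gamma_2n)$. Thus Lemma 2 applies to $w$ with $\sigma^2=4X^2M^2/(\gamma_2^2n)$, and the rest of the proof of Theorem 1 is unchanged. ∎

## 6. Conclusion

Under (C1)–(C4), the stacking bound follows from a comparison of two maximisers, a Poisson average and scalar concentration. Treating the readouts as a single vector also removes the $\ln N$ terms. The unchanged bound can fail when the preliminary readouts depend on the sample. For norm-constrained models with a smooth fusion loss, its rates in $m$ survive.

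## Supplementary Material: Proof of Proposition 1

In both examples $\eta=1/2$, and the regularisers are $\frac{\gamma_1}2\|\cdot\|^2$ and $\frac{\gamma_2}2\|\cdot\|^2$. We specify the law of $z$, let $y$ be an independent fair sign, and set $f(x)=x=yz$. Statements about the sample hold with probability tending to one as $m\to\infty$. Limits are in probability unless stated otherwise.

### A. Without (C3)

Take $N=X=1$ and $\ell_1(t,y)=\ell_2(t,y)=-yt$, with no constraints. Let $z=e_0$ with probability $1/2$, and otherwise let $z$ be uniform on $\{\pm e_1,\dots,\pm e_{m^3}\}$. Set $\tilde V=\sqrt m\,e_0^\top$, $\gamma_1=m^{-1/2}$ and $\gamma_2=1/4$.

Solving (1) and (2) gives $w\circ u=4\hat p\sum_jz_j$, where $\hat p\to1/2$ is the validation frequency of $e_0$. No coordinate other than $0$ occurs twice in the sample, so every sample margin is at least $1$ and $\hat R(w\circ u)=0$. By symmetry, $\operatorname{err}(h)\ge1/4$. But the right side of (4) is $O(m^{-1/2})$.

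### B. Without (C4)

**Construction:** Fix $q\ge1$, and use $N=q+1$ blocks in $\mathbb R^2$, indexed $0,\dots,q$. Put $\gamma=m^{-2/5}$, $\kappa=3q\gamma/2$ and $\tau=5\sqrt q$. Let $z=\tau\zeta$, where $\zeta$ is uniform on the following $3q$ atoms, with $1\le i\le q$ and all unlisted blocks zero.

| Atom | Block $i$ | Block $0$ |
|---|---|---|
| $(i,+)$ | $(1,1)$ | $(0,0)$ |
| $(i,-)$ | $(-1,0)$ | $(0,0)$ |
| $(i,*)$ | $(\kappa,-1)$ | $(2,0)$ |

Take $\ell_1=(\tau-yt)_+$, $\ell_2=(2-yt)_+$, $\gamma_1=\tau\gamma$ and $\gamma_2=\tau^2\gamma$, with unit balls as feasible sets. For large $m$, (C1)–(C3) hold with $X=3\tau$, and (4) would imply

$$\operatorname{err}(h)-\hat R(w\circ u)\le\Big(3\sqrt{\ln(1/\delta)/2}+o(1)\Big)m^{-1/2}.\tag{8}$$

We solve the unconstrained problems, whose solutions will turn out to be feasible. Let $\tilde p$, $\hat p$ and $p$ be the atom frequencies in $\mathcal D_{tr}$, $\mathcal D_{val}$ and $\mathcal D_{ds}$.

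**Readouts:** After division by $\tau$, readout $i$ minimises the mean of $(1-\langle u^{(i)},\zeta^{(i)}\rangle)_+$ plus $\frac\gamma2\|u^{(i)}\|^2$. Thus $\tilde u^{(0)}=(1/2,0)$, and for $i\ge1$,

$$\tilde u^{(i)}=(\alpha_i,\beta_i)=\gamma^{-1}\big(\tilde p_{i+}-\tilde p_{i-}+\kappa\tilde p_{i*},\ \tilde p_{i+}-\tilde p_{i*}\big)\to(1/2,0).$$

Indeed, at this point all margins are below $1$ and the gradient vanishes. Likewise $u^{(i)}\to(1/2,0)$ for every $i$. By the central limit theorem, $m^{1/10}\beta_i$ converges in law to a non-degenerate Gaussian.

**Fusion weights:** The vector $\omega=\tau w$ minimises

$$\sum_{i=1}^q\Big[H_i(\omega_i)+\hat p_{i*}\big(2-\omega_0-\omega_i(\kappa\alpha_i-\beta_i)\big)_+\Big]+\frac\gamma2\|\omega\|^2,$$

where

$$H_i(t)=\hat p_{i+}\big(2-t(\alpha_i+\beta_i)\big)_++\hat p_{i-}(2+t\alpha_i)_+.$$

Comparison with $\omega=0$ gives $\gamma\|\omega\|\le2m^{-1/5}$. Optimality gives multipliers $\lambda_i\in[0,\hat p_{i*}]$ for the starred hinges such that

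$$\sum_i\lambda_i=\gamma\omega_0,\qquad\lambda_i(\kappa\alpha_i-\beta_i)-\gamma\omega_i\in\partial H_i(\omega_i).$$

So $H_i$ has a subgradient of size $O_P(m^{-1/5})$ at $\omega_i$.

The function $H_i$ has two kinks, which tend to $-4$ and $4$. Its outer slopes tend to $-1/(6q)$ and $1/(6q)$. Its middle slope is $-\beta_i/(3q)+O_P(m^{-1/2})$, which has exact order $m^{-1/10}$. Hence $\omega_i$ is the kink at which the slope changes sign, and $\omega_i-4s_i\to0$, where $s_i=\operatorname{sgn}\beta_i$.

Every $\lambda_i$ is smaller than $\hat p_{i*}$, so all starred margins $\omega_0+\omega_i(\kappa\alpha_i-\beta_i)$ are at least $2$. Then $\omega_0>0$, so some $\lambda_i$ is positive and the corresponding margin equals $2$. Thus $\omega_0\to2$. It follows that $\|w\|^2\to(16q+4)/(25q)<1$, confirming feasibility.

**The gap:** The final margins on $(i,+)$, $(i,-)$ and $(i,*)$ are $2s_i$, $-2s_i$ and $2$, up to $o_P(1)$. The ramp loss therefore equals the zero-one loss on every atom, and

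$$\operatorname{err}(h)-\hat R(w\circ u)=\sum_{i=1}^q\Big(\frac1{3q}-p_{i,-s_i}\Big).$$

Let $g,g'$ be independent standard Gaussian vectors indexed by the atoms, with coordinate averages $\bar g,\bar g'$. Apply the multinomial central limit theorem to the two halves of the sample. The gap, multiplied by $\sqrt{6m/q}$, converges in law to

$$Y_q=\bar g+\bar g'-\frac1q\sum_{i=1}^q(g+g')_{i,-\operatorname{sgn}(g_{i+}-g_{i*})}.$$

The summands are i.i.d. with mean $\mathbb E\big[g_{i+}\mathbf 1\{g_{i+}<g_{i*}\}\big]=-1/(2\sqrt\pi)$. So $Y_q\to1/(2\sqrt\pi)>\sqrt6/10$ as $q\to\infty$.

Choosing first $q$ and then $m$ large, the gap exceeds $\frac1{10}\sqrt{q/m}$ with probability arbitrarily close to one. For large $q$, this contradicts (8). ∎
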